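# How Wrong Can ESPRIT Be? The Exact Worst-Case Bias for Large Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical ESPRIT is inconsistent for correlated sources when the array size and the number of snapshots grow proportionally. We determine how large its limiting error can be, over all positions and correlations of $K$ widely-spaced sources whose signal-to-noise ratios (SNRs) lie in a given interval. The answer depends only on $K$ and on a ratio $\kappa$ of two eigenvector overlaps. For even $K$, the worst phase error equals
$$2\sum_{j=1}^{K/2}\arctan\Big(\tanh\frac{\log\kappa}{2K}\,\cot\frac{(2j-1)\pi}{2K}\Big)$$
whenever this number is at most $\pi/2$. For odd $K$, a worst error below $\pi/2$ is given by the unique root of a scalar equation. The worst case is approached by scenes in which all $K$ estimates merge, and a guaranteed accuracy requires an SNR of order $\log K$. Underlying this is a sharp bound between the eigenvalue arguments of a matrix and those of its unitary polar factor. It is a multiplicative form of the Kahan–Pokrzywa inequality.

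## I. Introduction

ESPRIT [2] reads directions of arrival (DoAs) from the eigenvalue arguments of a small non-Hermitian matrix, built from the leading eigenvectors of the sample covariance matrix (SCM). Its sensitivity to noise is usually studied through stability bounds, see for example [3], [4]. When the array size $N$ and the number of snapshots $T$ are comparable, the perturbation of the eigenvectors does not vanish. Each of them keeps only a fraction of its energy in the signal subspace, and this fraction depends on its SNR [5].

Wang, Yang, Mai, Ling, Liao and Qiu [1] found the deterministic limit of ESPRIT in this regime and proposed a correction, G-ESPRIT. For widely-spaced DoAs, they showed that the limit is correct for uncorrelated sources, and they exhibited its failure for two correlated sources. They did not quantify the failure. We ask: *given only the number of sources and the range of their SNRs, how far from the truth can the limit be?*

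The question amounts to comparing the eigenvalue arguments of $WS$ with those of $W$, for $W$ unitary and $S$ positive definite with bounded condition number. Two classical results are close to it. Horn and Steinberg [6] described the possible arguments when $S$ is unrestricted, which is the limit of infinite condition number. Kahan [7], [8] studied non-Hermitian additive perturbations of Hermitian matrices and found a logarithmic dependence on the dimension. Pokrzywa [9] computed the best constant in Kahan's inequality, and [10] contains recent related results. This is the limit in which the condition number tends to one. Integrating Pokrzywa's inequality gives an upper bound for our problem, but not a sharp one. To our knowledge, the problem between these two limits had not been solved for general $K$.

The contributions are as follows.

1. Theorem 2 gives the exact worst-case bias of ESPRIT for every $K$, as long as it is below a quarter turn, and two-sided bounds in all cases.
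2. Corollary 1 gives the SNR needed for a prescribed bias when there are many sources, with the sharp constant.
3. The matrix result also gives the largest distance between the Gram–Schmidt and the polar orthonormalizations of a basis with given condition number (Corollary 2).

*Organization.* Section II sets up the model. Section III states the results and reduces them to a matrix problem, which Section IV solves. Section V gives examples and Section VI concludes. The appendices contain a determinant identity and the random matrix argument.

*Notation.* We write $(\cdot)^{\mathsf H}$ for the conjugate transpose, $\|\cdot\|$ for the spectral norm, and $\operatorname{Arg}\in(-\pi,\pi]$ for the principal argument. Products of vectors are entrywise. For invertible $K\times K$ matrices,
$$\operatorname{dist}(X,Y)=\min_{\varpi}\max_k\big|\operatorname{Arg}\big(\lambda_k(X)/\lambda_{\varpi(k)}(Y)\big)\big|,$$
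where $\varpi$ ranges over permutations. For a polynomial $p(\zeta)=\prod_w(\zeta-w)$ we put $p^\#(\zeta)=\prod_w(\zeta+\bar w)=(-1)^{\deg p}\,\overline{p(-\bar\zeta)}$.

## II. System Model and Preliminaries

### A. System model and the ESPRIT estimator

A uniform linear array records independent snapshots $x(t)=As(t)+e(t)\in\mathbb C^N$, $t=1,\dots,T$. The signals $s(t)\sim\mathcal{CN}(0,P)$ and the noise $e(t)\sim\mathcal{CN}(0,\sigma^2I)$ are independent. The $k$th column of $A\in\mathbb C^{N\times K}$ is $N^{-1/2}(1,e^{i\theta_k},\dots,e^{i(N-1)\theta_k})^{\mathsf T}$.

Let $\hat U=[\hat u_1,\dots,\hat u_K]$ contain the leading eigenvectors of the SCM. Let $J_1,J_2$ select two blocks of $n$ consecutive sensors, the second shifted by $\Delta\ge1$. ESPRIT estimates the phases $\Delta\theta_k$ by the eigenvalue arguments of
$$\hat\Phi=(\hat U^{\mathsf H}J_1^{\mathsf H}J_1\hat U)^{-1}\hat U^{\mathsf H}J_1^{\mathsf H}J_2\hat U .$$
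With $D=\operatorname{diag}(e^{i\Delta\theta_k})$, its *phase error* is $\operatorname{dist}(\hat\Phi,D)$. Dividing by $\Delta$ gives the DoA error, up to aliasing.

**Assumption 1 (Large array, widely-spaced DoAs).** $N/T\to c\in(0,\infty)$ and $n/N\to\tau\in(0,1]$, while $K$, $\Delta$, $P$, $\sigma^2$ and the distinct DoAs $\theta_k\in(-\pi,\pi]$ are fixed.

**Assumption 2 (Subspace separation).** The eigenvalues of $P/\sigma^2$, called the SNRs, satisfy $\ell_1>\dots>\ell_K>\sqrt c$.

A choice of DoAs and of $P$ satisfying both assumptions is called a *scene*.

### B. The large-dimensional limit

The function
$$g(\ell)=\frac{1-c\ell^{-2}}{1+c\ell^{-1}}$$
increases from $0$ to $g(\infty)=1$ on $(\sqrt c,\infty)$.

**Theorem 1 (Eigenvector overlaps; [5], as stated in [1, Theorem 1]).** *Let $u_k$ be the $k$th unit eigenvector of $APA^{\mathsf H}$. Under Assumptions 1 and 2, for $k\le K$ and deterministic unit vectors $a,b$, almost surely*
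$$a^{\mathsf H}\hat u_k\hat u_k^{\mathsf H}b-g(\ell_k)\,a^{\mathsf H}u_ku_k^{\mathsf H}b\to0 .$$

**Lemma 1 (Limit of ESPRIT).** *Almost surely, the eigenvalues of $\hat\Phi$ converge to those of $D\,g(P/\sigma^2)$.*

This is the widely-spaced case of [1, Theorem 2], written in the basis of steering vectors. Appendix B gives a short proof that also allows multiple limiting eigenvalues. The phase error therefore converges to the *bias* $\operatorname{dist}(Dg(P/\sigma^2),D)$.

## III. The Worst-Case Bias of ESPRIT

### A. Main result

Fix $\sqrt c<\ell_-<\ell_+\le\infty$. Let $\beta_K$ be the supremum of the bias over all scenes with $K$ sources and SNRs in $[\ell_-,\ell_+]$. Put
$$\kappa=\frac{g(\ell_+)}{g(\ell_-)},\qquad L=\log\kappa,$$
and define
$$\Theta_K=2\sum_{j=1}^{\lfloor K/2\rfloor}\arctan\Big(\tanh\frac{L}{2K}\cot\frac{(2j-1)\pi}{2K}\Big),\qquad 
\gamma_K=\frac2K\sum_{j=1}^{\lfloor K/2\rfloor}\cot\frac{(2j-1)\pi}{2K}.$$
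For a real polynomial $p$ with zeros in $\operatorname{Re}\zeta>0$, define its *phase function*
$$\varphi_p(x)=-\sum_{p(w)=0,\ \operatorname{Im}w>0}\operatorname{Arg}(x^2-w^2),\qquad x\ge0. \tag{1}$$
Each zero in the sum contributes a term that decreases strictly from $\pi-2\operatorname{Arg}w$ to $0$.

**Theorem 2 (Worst-case bias).** *Let $K\ge2$. The number $\beta_K$ depends only on $K$ and $\kappa$. It is approached by scenes whose $K$ limiting estimates tend to one common value. Moreover:*

1. *For every $\kappa$, $\ \min\{\Theta_K,\pi\}\le\beta_K\le\gamma_KL/2$.*
2. *If $K$ is even and $\Theta_K\le\pi/2$, then $\beta_K=\Theta_K$.*
3. *Let $K$ be odd and $\beta_K<\pi/2$, which holds if $\Theta_{K+1}<\pi/2$. Then there is exactly one $\nu\in(0,1)$ for which*
$$p_\nu(\zeta)=\kappa(\zeta-1)^K(\zeta-\nu)+(\zeta+1)^K(\zeta+\nu)$$
*has no real zero and satisfies $\varphi_{p_\nu}(\nu)=\pi$. For this $\nu$, we have $\beta_K=\varphi_{p_\nu}(1)$.*

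The upper bound in item 1 is a quick consequence of [9]. The lower bound and items 2 and 3 are the new content. In the next statement, the limit $N,T\to\infty$ is taken before $K$ grows.

**Corollary 1 (Many sources).** *For a fixed SNR range, $\beta_K=\pi$ for all large $K$. If $\ell_+=\infty$, $K\to\infty$ and $\ell_-/\log K\to\alpha\in(0,\infty)$, then*
$$\beta_K\to\min\Big\{\pi,\ \frac{c}{\pi\alpha}\Big\}.$$

*Proof.* For fixed $L$, the $j$th arctangent in $\Theta_K$ tends to $\arctan(L/((2j-1)\pi))$. These limits have infinite sum, which gives the first claim. For the second, $\tanh x$ and $\arctan x$ lie in $[x-x^3/3,x]$ for $x\ge0$. Hence $\Theta_K=\gamma_KL/2+O(L^3)$ uniformly in $K$. Now use item 1 together with $\gamma_K=\frac2\pi\log K+O(1)$ and $L=c/\ell_-+O(\ell_-^{-2})$. ∎

**Remark 1 (What does not deteriorate).** Since $\det g(P/\sigma^2)>0$, the sum of the estimated phases is consistent modulo $2\pi$. Also, $g(P/\sigma^2)$ is a positive multiple of $I+E$ with $\|E\|\le\frac{\kappa-1}{\kappa+1}$. By the Bauer–Fike theorem, every limiting estimate is then within $\arcsin\frac{\kappa-1}{\kappa+1}=\Theta_2$ of *some* true phase. The growth with $K$ comes from having to match estimates and sources one to one.

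**Remark 2 (Item 2 needs a restriction).** We have $\Theta_4<\pi$ for every $\kappa$. The polar factor of $\left(\begin{smallmatrix}1&2\sqrt3\\0&1\end{smallmatrix}\right)$ is a rotation by $\pi/3$, so that of its third symmetric power has the eigenvalue $-1$. By Lemma 2 below, $\beta_4=\pi$ for some finite $\kappa$.

### B. An equivalent problem for polar factors

Let $\mathcal R_K$ be the compact set of upper triangular complex $K\times K$ matrices with positive diagonal and singular values in $[1,\kappa]$. For $R\in\mathcal R_K$ with polar decomposition $R=WS$, put $\vartheta(R)=\max_k|\operatorname{Arg}\lambda_k(W)|$. By the QR factorization, each $S$ with $I\le S\le\kappa I$ belongs to exactly one $R\in\mathcal R_K$, and $W$ depends real-analytically on $S$.

The following reduction is the multiplicative analogue of Kahan's use of the Schur form [8].

**Lemma 2.** *We have*
$$\beta_K=\max_{W\ \mathrm{unitary},\ I\le S\le\kappa I}\operatorname{dist}(WS,W)=\max_{R\in\mathcal R_K}\vartheta(R).$$
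*This number is nondecreasing in $K$ and $\kappa$, continuous in $\kappa$, and at most $\gamma_KL/2$.*

*Proof.* Up to simultaneous unitary conjugation, the pairs $(D,\,g(P/\sigma^2)/g(\ell_-))$ arising from scenes are dense among the pairs $(W,S)$. This gives the first equality.

Write a Schur form of $WS$ as $ER$, with $E$ diagonal unitary and $R\in\mathcal R_K$. The polar factor of $R$ is $e^{iX}$, with $X$ Hermitian and $\|X\|=\vartheta(R)$. Thus $W$ is unitarily similar to $Ee^{iX}$. Along an analytic unitary path, the eigenvalues can be followed analytically, and their speed is at most the norm of the derivative. The path $Ee^{itX}$ therefore gives $\operatorname{dist}(WS,W)\le\vartheta(R)$.

Conversely, if $WS=R\in\mathcal R_K$, then $\operatorname{dist}(WS,W)=\vartheta(R)$. Here all eigenvalues of $WS$ have the same argument, which proves the merging claim in Theorem 2.

Monotonicity in $\kappa$ is clear, and monotonicity in $K$ follows from $R\mapsto R\oplus1$. Continuity follows by writing $S=I+(\kappa-1)S_0$ with $0\le S_0\le I$.

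Pokrzywa's theorem [9] states that $\|Y-Y^{\mathsf H}\|\le\gamma_K\|Y+Y^{\mathsf H}\|$ for every $K\times K$ matrix $Y$ with real spectrum. Let $R_t=W_tS^t\in\mathcal R_K$ for $0\le t\le1$, so that $W_0=I$. The triangular matrix
$$\dot R_tR_t^{-1}-\tfrac L2I=\dot W_tW_t^{\mathsf H}+W_t\big(\log S-\tfrac L2I\big)W_t^{\mathsf H}$$
has real spectrum. Hence $\|\dot W_t\|\le\gamma_KL/2$, which gives the last claim. ∎

**Corollary 2 (Gram–Schmidt versus polar orthonormalization).** *Let $X$ be a complex matrix with $K$ independent columns and condition number at most $\kappa$. Let $Q$ be its Gram–Schmidt factor and $U$ its polar factor. Then $\|Q-U\|\le2\sin(\beta_K/2)$, and equality is attained.*

*Proof.* After scaling, $X=QR$ with $R=WS\in\mathcal R_K$, and $U=QW$. ∎

## IV. Proof of Theorem 2

We first construct matrices that attain $\Theta_K$. For the matching upper bound we classify the maximizers of $\vartheta$. The main difficulty is that a maximizer could have singular values strictly between $1$ and $\kappa$. We show that it has none for even $K$ and exactly one for odd $K$.

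### A. The lower bound

The construction applies Blaschke products to a triangular matrix whose Hermitian part has rank one. Such functions of a model operator are a standard tool in interpolation theory [11].

**Proposition 1.** $\beta_K\ge\min\{\Theta_K,\pi\}$.

*Proof.* Let $\chi=(\zeta-1)^K$ and $p=(\kappa\chi+\chi^\#)/(\kappa+1)$. The zeros of $p$ are
$$w_j=\coth\xi_j,\qquad \xi_j=\frac{L-i(2j-1)\pi}{2K},\qquad j=1,\dots,K.$$
They lie in the right half-plane, and $\operatorname{Im}w_j>0$ exactly for $j\le\lfloor K/2\rfloor$. From $1-w_j^2=-1/\sinh^2\xi_j$ we get
$$\varphi_p(1)=\Theta_K. \tag{2}$$
Factor $p=p_1p_2$ into monic polynomials, where $p_1$ collects the zeros with $\operatorname{Im}w>0$. Put $b_l=p_l/p_l^\#$ and $B=\chi/\chi^\#$. Then $1/b_1(1)$ has argument $\Theta_K$ modulo $2\pi$. The identities $\kappa p-p^\#=(\kappa-1)\chi$ and $\kappa p^\#-p=(\kappa-1)\chi^\#$ give
$$\kappa b_1b_2-1=(\kappa-1)\chi/p^\#,\qquad b_2(\kappa+B)=(1+\kappa B)/b_1. \tag{3}$$

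Let $v$ be the all-ones vector. Let $M$ be upper triangular, with entries $1$ on the diagonal and $2$ above it, so that $M+M^{\mathsf H}=2vv^{\mathsf H}$. Since $\chi(M)=0$, (3) allows us to define
$$R_0=\kappa\,b_2(M)=b_1(M)^{-1}.$$
For any $w$,
$$(M+\bar w)^{\mathsf H}(M+\bar w)-(M-w)^{\mathsf H}(M-w)=4(\operatorname{Re}w)\,vv^{\mathsf H}.$$
Thus $b_l(M)$ is a contraction that preserves norms on a subspace of codimension at most $\deg p_l$. So $R_0$ has the singular value $\kappa$ at least $K-\deg p_2$ times, and the singular value $1$ at least $K-\deg p_1$ times. This accounts for all $K$ singular values. Consequently the polar factor of $R_0$ is
$$W_0=\frac{R_0+\kappa R_0^{-\mathsf H}}{1+\kappa}=\frac{\kappa}{1+\kappa}\Big(b_2(M)+(1/b_1)(-M^{\mathsf H})\Big).$$

We claim that $W_0v=v$. Put $x(\zeta)=(\zeta-M)^{-1}v$. Since $\zeta+M^{\mathsf H}=\zeta-M+2vv^{\mathsf H}$, the matrix determinant lemma gives $Bx=(\zeta+M^{\mathsf H})^{-1}v$. By (3),
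$$b_2\,(\kappa x+Bx)=(x+\kappa Bx)/b_1 .$$
The left side shows that this function has no imaginary poles, and that its residues in the right half-plane sum to $\kappa b_2(M)v$. The right side shows that its residues in the left half-plane sum to $\kappa(1/b_1)(-M^{\mathsf H})v$. At infinity it behaves like $(1+\kappa)v/\zeta$. The claim follows from the residue theorem.

Hence $e^{-i\Theta_K}R_0\in\mathcal R_K$, and its polar factor has the eigenvalue $e^{-i\Theta_K}$. This settles the case $\Theta_K\le\pi$. If $\Theta_K>\pi$, first decrease $\kappa$ until $\Theta_K=\pi$. ∎

### B. The structure of a maximizer

In Sections IV-B to IV-D we assume
$$\beta_{K-1}<\beta_K=:\theta<\pi/2. \tag{4}$$
The first inequality is justified in Section IV-E. Let $R=WS$ maximize $\vartheta$. Conjugating its entries if necessary, choose a unit vector $v$ with $Wv=e^{-i\theta}v$.

**Lemma 3.** *The eigenspaces of $R$ are one-dimensional. There is a matrix $M$ with positive eigenvalues that commutes with $R$, and an orthonormal basis in which $S=\operatorname{diag}(s_j)$, all $v_j>0$, and*
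$$M_{jk}=iz_j\delta_{jk}+v_jv_k\,\frac{2s_k}{s_j+s_k}. \tag{5}$$
*Here $z_j\ge0$ if $s_j=\kappa$, $z_j\le0$ if $s_j=1$, and $z_j=0$ otherwise. The pairs $(s_j,z_j)$ are distinct, and both strict signs occur among the $z_j$. Every eigenvector $x$ of $M$ satisfies $Rx=\lambda x$ for some $\lambda>0$, and*
$$v^{\mathsf H}Sx/v^{\mathsf H}x=\lambda e^{i\theta}. \tag{6}$$

*Proof.* In the original basis, let $M$ be the unique upper triangular matrix with real diagonal such that $M+M^{\mathsf H}=2vv^{\mathsf H}$. Put $M'=W^{\mathsf H}MW$, which has the same Hermitian part.

Take $I\le S'\le\kappa I$, and let $S_t=S+t(S'-S)$ and $R_t=W_tS_t\in\mathcal R_K$ for $0\le t\le 1$. Write $\dot W=iXW$ at $t=0$. By maximality, $\operatorname{Re}v^{\mathsf H}W_tv\ge\cos\theta$, with equality at $t=0$. The derivative there is $\sin\theta\cdot v^{\mathsf H}Xv$, so $v^{\mathsf H}Xv\ge0$.

The matrix $\dot RR^{-1}=iX+W(S'-S)S^{-1}W^{\mathsf H}$ is upper triangular with real diagonal. Therefore
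$$0=\operatorname{Im}\operatorname{tr}(M\dot RR^{-1})=v^{\mathsf H}Xv+\operatorname{tr}\big(Y(S'-S)\big),\qquad Y=\frac{S^{-1}M'-M'^{\mathsf H}S^{-1}}{2i}.$$
So $S$ maximizes $\operatorname{tr}(YS')$. This forces $S=\kappa$ on the positive spectral subspace of $Y$, and $S=1$ on the negative one. Hence $Z=SY$ is Hermitian and commutes with $S$, and its eigenvalues $z_j$ have the stated signs.

The definition of $Y$ now reads $M'S+SM'=2Svv^{\mathsf H}+2iSZ$. Solving this in a joint eigenbasis of $S$ and $Z$, we find that $R^{-1}MR=S^{-1}M'S$ has entries
$$iz_j\delta_{jk}+v_j\bar v_k\,\frac{2s_k}{s_j+s_k}.$$
Its Hermitian part is $vv^{\mathsf H}$. In the original basis it is upper triangular with real diagonal, so it equals $M$. Thus $M$ commutes with $R$.

Suppose that $v$ has zero coordinates in the original basis. The corresponding basis vectors span $\ker M$, and the others span the range of $M$. Both spaces are invariant under $R$, and $v$ lies in the second. Restricting $R$ to it gives $\beta_{K-1}\ge\theta$, contrary to (4). So no coordinate vanishes, and the eigenvalues of $M$ are positive.

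The same argument applies in every Schur basis of $R$, and any eigenvector of $R$ can start such a basis. So no eigenvector of $R$ is orthogonal to $v$, and the eigenspaces of $R$ are one-dimensional.

A joint eigenvector of $S$ and $Z$ orthogonal to $v$ would give $M$ a purely imaginary eigenvalue. So the pairs $(s_j,z_j)$ are distinct and all $v_j\ne0$ in the joint basis. Adjusting phases gives (5).

If $Mx=\mu x$ with $x\neq 0$, then $|v^{\mathsf H}x|^2=\mu\|x\|^2>0$. So the eigenspaces of $M$ are one-dimensional too, and $Rx=\lambda x$. Then $\lambda v^{\mathsf H}x=v^{\mathsf H}WSx=e^{-i\theta}v^{\mathsf H}Sx$, which is (6).

Finally, if $Z=0$, then (5) is real and $x$ can be taken real, contradicting (6). Since $\sum z_j=\operatorname{Im}\operatorname{tr}M=0$, both signs occur. ∎

### C. Reduction to one polynomial

Let $I_+$, $I_-$ and $I_0$ be the sets of indices with $s_j=\kappa$, $s_j=1$ and $1<s_j<\kappa$ respectively, and let $m=|I_0|$. For $f\in\mathbb C^K$ and $t\ge0$, define
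$$C_{jk}=\frac{2s_k}{s_j+s_k},\qquad \mathcal T(f)=\det\big(I-\operatorname{diag}(f)\,C\big),\qquad d_t=\Big(\frac{t-s_j}{t+s_j}\Big)_j .$$
The matrix $\tilde C=S^{1/2}CS^{-1/2}$ is the Gram matrix of the functions $\sqrt{2s_j}\,e^{-s_ju}$ on $u>0$. It is therefore positive semidefinite, and its kernel consists of the vectors that sum to zero on each group of equal $s_j$. In particular, $\mathcal T(f)>0$ whenever $f\le0$.

Appendix A proves the following two facts. First, for all $f$ and all $a,t>0$,
$$(t-a)\,\mathcal T(f)\,\mathcal T(-fd_ad_t)=t\,\mathcal T(fd_t)\,\mathcal T(-fd_a)-a\,\mathcal T(fd_a)\,\mathcal T(-fd_t). \tag{7}$$
Second, if $\mathcal T(f)=0\ne\mathcal T(-f)$, then $\ker(I-\operatorname{diag}(f)C)$ is spanned by a vector $y$ such that, for all $t>0$,
$$\mathcal T(fd_t)=\sum_k\frac{2s_ky_k}{t+s_k},\qquad t\,\mathcal T(fd_t)=\rho\,\mathcal T(-fd_t),\qquad \rho=\frac{\sum s_ky_k}{\sum y_k}\ne0. \tag{8}$$

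**Lemma 4.** *The number $K+m$ is even. There are distinct $\nu_1,\dots,\nu_m>0$ such that, with $\chi=(\zeta-1)^K\prod_j(\zeta-\nu_j)$, the polynomial $p=(\kappa\chi+\chi^\#)/(\kappa+1)$ has no real zero and*
$$\varphi_p(1)\equiv\theta\pmod{2\pi},\qquad \varphi_p(\nu_j)\in\pi\mathbb Z .$$

*Proof. Step 1: three auxiliary matrices.* Put
$$f=\Big(\frac{v_j^2}{\zeta-iz_j}\Big)_j,\qquad f_1=-fd_1,\qquad f_2=fd_\kappa,\qquad f_0=-fd_1d_\kappa .$$
The vectors $f_1,f_2,f_0$ are supported on $I_+\cup I_0$, $I_-\cup I_0$ and $I_0$ respectively. On its support, write $\operatorname{diag}(f_l)=(\zeta-iZ)^{-1}Q_l^2$ with $Q_l$ positive diagonal. On that index set, let
$$M_l=Q_l\tilde CQ_l+iZ,\qquad p_l=\det(\zeta-M_l).$$
Then $\mathcal T(f_l)$ and $\mathcal T(-f_l)$ equal $p_l$ and $p_l^\#$, each divided by the product of $\zeta-iz_j$ over the support. The same holds for $f$ and $\det(\zeta-M)$. Identity (7) with $a=1$ and $t=\kappa$ becomes
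$$\kappa\,p_1p_2-p_1^\#p_2^\#=(\kappa-1)\chi,\qquad \chi:=p_0\det(\zeta-M). \tag{9}$$
The matrix $M_0$ is positive definite. Its eigenvalues $\nu_j$ are simple, because the kernel in (8) is one-dimensional.

*Step 2: the zeros of $p_1$ lie in the open first quadrant.* Let $M_1x=wx$ with $\|x\|=1$. Then $w=x^{\mathsf H}Q_1\tilde CQ_1x+i\,x^{\mathsf H}Zx$ lies in the closed first quadrant.

If $\operatorname{Re}w=0$, then $\tilde CQ_1x=0$ and $x$ is an eigenvector of $Z$. So $x$ has at most one nonzero entry in each group of equal $s_j$. The description of $\ker\tilde C$ then gives $x=0$, which is impossible.

If $\operatorname{Im}w=0$, then $Zx=0$ and $w>0$. Choose $j\in I_+$ with $z_j>0$. Then $x_j=0$, and hence $(\tilde CQ_1x)_j=0$. The rows of $\tilde C$ indexed by $I_+$ are identical, so $x$ vanishes on all of $I_+$. Let $f'\ge0$ be the diagonal of $Q_1^2/w$ on $I_0$, and zero elsewhere. Then $y=S^{-1/2}Q_1x$, extended by zero, lies in $\ker(I-\operatorname{diag}(f')C)$ and satisfies $\sum_k 2s_ky_k/(\kappa+s_k)=0$. By (8),
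$$0=\kappa\,\mathcal T(f'd_\kappa)=\rho\,\mathcal T(-f'd_\kappa).$$
This is impossible, since $\rho\ne0$ and $-f'd_\kappa\le0$.

The same argument places the zeros of $p_2$ in the open fourth quadrant. In that case a real zero would give $\mathcal T(f'd_1)=0$ with $f'd_1\le0$.

*Step 3: symmetry.* Combining (9) with its image under $\#$ gives $p_1p_2=(\kappa\chi+\chi^\#)/(\kappa+1)=:p$. This polynomial is real. By Step 2 it has no real zero, and the zeros of $p_2$ are the conjugates of those of $p_1$. So its degree $K+m$ is even. With $b_l=p_l/p_l^\#$, we have for real $\zeta>0$
$$b_2(\zeta)=\overline{b_1(\zeta)}=|b_1(\zeta)|\,e^{i\varphi_p(\zeta)}.$$

*Step 4: the eigenvalues of $M$.* Let $Mx=\mu x$ with $x\ne 0$. At $\zeta=\mu$ we have $\mathcal T(f)=0\ne\mathcal T(-f)$, with kernel vector $(v_jx_j)_j$. Equations (6) and (8), at $t=\kappa$ and $t=1$, give
$$\lambda e^{i\theta}=\rho=\kappa\,b_2(\mu)=1/b_1(\mu).$$
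Hence $\varphi_p(\mu)\equiv\theta\pmod{2\pi}$ and $\lambda=\sqrt\kappa$. All eigenvectors of $M$ thus lie in a single eigenspace of $R$, which is one-dimensional. So $M$ has only one eigenvalue $\mu$.

*Step 5: the eigenvalues of $M_0$.* At $\zeta=\nu_j$, the vector $f_0$ is real and $\mathcal T(f_0)=0<\mathcal T(-f_0)$. So (8) holds for $f_0$ with a real ratio $\rho_0$. Identity (7), applied to $f_2$ with $a=1$, reads
$$(t-1)\,\mathcal T(f_2)\,\mathcal T(f_0d_t)=-\mathcal T(-f_0)\,\mathcal T(-f_2d_t).$$
Letting $t\to\infty$ gives $\rho_0\,b_2(\nu_j)=-1$. So $b_2(\nu_j)$ is real, that is, $\varphi_p(\nu_j)\in\pi\mathbb Z$.

Finally, rescale $\zeta$ so that $\mu=1$. ∎

### D. Counting the intermediate singular values

**Lemma 5.** *If $K$ is even, then $m=0$. If $K$ is odd, then $m=1$, $\nu_1<1$ and $\varphi_p(\nu_1)=\pi$. In both cases $\varphi_p(1)=\theta$.*

*Proof.* Write $K+m=2q$. No $\nu_j$ equals $1$, because $\varphi_p(1)\notin\pi\mathbb Z$. Let $k$ be the number of $\nu_j$ larger than $1$, and let $\epsilon\in\{0,1\}$ be the parity of $k$. We bound $\varphi_p(0)$ from both sides.

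*Lower bound.* The function $\varphi_p$ is positive and strictly decreasing, so the $\varphi_p(\nu_j)$ are distinct positive multiples of $\pi$. If $k$ is odd, then $\varphi_p(1)>k\pi$ and $\varphi_p(1)\equiv\theta\pmod{2\pi}$ force $\varphi_p(1)>(k+1)\pi$. In both cases,
$$\varphi_p(0)>(m+\epsilon)\pi. \tag{10}$$

*Upper bound.* For $w$ in the open first quadrant, put $\eta(w)=\pi/2-\operatorname{Arg}w$. Then $\varphi_p(0)=2\sum\eta(w)$, where the sum is over the $q$ zeros of $p$ in that quadrant. Define
$$\Lambda(w)=\sum_{\chi(x)=0}\operatorname{Log}\frac{w-x}{w+x},$$
with the zeros of $\chi$ counted with multiplicity. The derivative $\Lambda'=\sum2x/(w^2-x^2)$ has negative imaginary part on the quadrant, which is convex. So $\Lambda$ is injective there, and the zeros of $p$ are simple.

At such a zero, $e^{\Lambda}=-1/\kappa$ and $0<\operatorname{Im}\Lambda<2q\pi$. Hence each of the values $\pi,3\pi,\dots,(2q-1)\pi$ of $\operatorname{Im}\Lambda$ is taken by exactly one zero.

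Fix a zero $w$. For $x>0$, let $\psi(x)=\operatorname{Arg}\frac{w-x}{w+x}\in(0,\pi)$, which increases with $x$. Solving for $w$ shows that
$$\frac{w-x}{w+x}=e^{-h(\psi)+i\psi},\qquad h(\psi)=\operatorname{arsinh}\big(\tan\eta(w)\,\sin\psi\big).$$
The function $h$ is concave on $[0,\pi]$ and vanishes at both ends. Put $\psi_0=\psi(1)$ and $\psi_j=\psi(\nu_j)$. Concavity gives
$$h(\psi_j)\ge h'(\psi_0)\,\psi_j\quad(\nu_j<1),\qquad h(\psi_j)\ge h'(\psi_0)\,(\psi_j-\pi)\quad(\nu_j>1).$$
Suppose that $\operatorname{Im}\Lambda(w)=(k+r)\pi$ with $1\le r\le K-1$. The tangent line at $\psi_0$ gives
$$Kh\Big(\frac{r\pi}K\Big)\le Kh(\psi_0)+h'(\psi_0)\Big(\sum_{j=1}^m\psi_j-k\pi\Big)\le Kh(\psi_0)+\sum_{j=1}^mh(\psi_j)=L .$$
Set $\alpha_r=\arctan\big(\tanh\frac L{2K}\cot\frac{r\pi}{2K}\big)$. By the addition formula for the tangent,
$$\eta(w)\le\arctan\frac{\sinh(L/K)}{\sin(r\pi/K)}=\alpha_r+\alpha_{K-r}.$$
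The $\alpha_r$ decrease, and their sum over odd $r<K$ is $\Theta_K/2$. So their sum over either parity class in $[1,K-1]$ is at most $\Theta_K/2$. The zeros under consideration therefore contribute at most $\Theta_K$ to $\sum\eta(w)$.

The number of these zeros is the number of $r\in[1,K-1]$ with $k+r$ odd. It equals $q'=K/2-\epsilon$ for even $K$, and $q'=(K-1)/2$ for odd $K$. Every other zero has $\eta<\pi/2$. Proposition 1 and (4) give $\Theta_K<\pi/2$, so
$$\varphi_p(0)\le2\Theta_K+(q-q')\pi<(1+q-q')\pi. \tag{11}$$

*Comparison.* By (10) and (11), $m+\epsilon\le q-q'$.

For even $K$ this says $m\le m/2$. So $m=0$, and (11) gives $\varphi_p(0)<\pi$.

For odd $K$ it says $m+2\epsilon\le1$. Since $m$ is odd, $m=1$ and $k=0$, and (11) gives $\varphi_p(0)<2\pi$.

The values of $\varphi_p(1)$ and $\varphi_p(\nu_1)$ now follow from Lemma 4. ∎

### E. Completion of the proof

*Strict growth in $K$.* We show by induction on $K\ge2$ that $\beta_K<\pi/2$ implies $\beta_{K-1}<\beta_K$. Once this is known for a given $K$, Lemma 5 applies. For even $K$ it gives $\beta_K=\Theta_K$, by (2).

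Suppose first that $K-1$ is even or equal to $1$. Then $\beta_{K-1}=\Theta_{K-1}$, by the induction hypothesis or because $\beta_1=\Theta_1=0$. Each term of $\Theta_K$ increases strictly with $K$, since $\tanh(x)/x$ and $x\cot x$ decrease. So $\beta_{K-1}<\Theta_K\le\beta_K$.

Suppose next that $K-1\ge3$ is odd. Take a maximizer $R=WS$ of size $K-1$, with $Wv=e^{-i\beta_{K-1}}v$. By Lemmas 3 and 5, there is a unit vector $u$ with $Su=su$, $1<s<\kappa$ and $v^{\mathsf H}u\ne0$. For small $\delta>0$, consider
$$R'=\begin{pmatrix}R&\delta Wu\\0&s\end{pmatrix}=(W\oplus1)\begin{pmatrix}S&\delta u\\0&s\end{pmatrix}.$$
The last factor acts as $\left(\begin{smallmatrix}s&\delta\\0&s\end{smallmatrix}\right)$ on the plane spanned by $u$ and the new basis vector, and as $S$ on the orthogonal complement. So $R'\in\mathcal R_K$, and its polar factor $W'$ is $W\oplus1$ times a rotation of that plane by a small angle $\omega\ne0$. Extending $v$ by zero,
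$$\operatorname{Re}v^{\mathsf H}W'v=\cos\beta_{K-1}\,\big(1-(1-\cos\omega)|v^{\mathsf H}u|^2\big)<\cos\beta_{K-1}.$$
Hence $\vartheta(R')>\beta_{K-1}$, which completes the induction.

*Items 1 and 2.* Item 1 is Proposition 1 together with Lemma 2. For even $K$, we have shown that $\beta_K=\Theta_K$ as long as $\beta_K<\pi/2$. Both are continuous in $\kappa$ and vanish at $\kappa=1$, and $\Theta_K$ is strictly increasing. So they agree on the whole range $\Theta_K\le\pi/2$.

*Item 3.* If $\Theta_{K+1}<\pi/2$, then $\beta_K\le\beta_{K+1}=\Theta_{K+1}<\pi/2$. Lemmas 4 and 5 give the existence of $\nu$ and the formula for $\beta_K$. It remains to prove uniqueness.

A real zero of $p_\nu$ must lie in $(\nu,1)$. So there is none exactly when
$$\max_{\nu\le x\le1}\Big(\frac{1-x}{1+x}\Big)^K\frac{x-\nu}{x+\nu}<\frac1\kappa .$$
The left side decreases in $\nu$, so these $\nu$ form an interval. Rescale by $\mu=1/\nu$. The rescaled zeros $w$ in the first quadrant are simple and solve $\big(\frac{w-\mu}{w+\mu}\big)^K\frac{w-1}{w+1}=-1/\kappa$. Moreover, $\varphi_{p_\nu}(\nu)=-\sum_w\operatorname{Arg}(1-w^2)$. Implicit differentiation gives
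$$\frac{d}{d\mu}\,\varphi_{p_\nu}(\nu)=-\sum_w\operatorname{Im}\frac{2Kw^2}{(K\mu+1)w^2-\mu(K+\mu)}>0,$$
because $\operatorname{Im}w^2>0$. So the value $\pi$ is taken at most once. This proves Theorem 2. ∎

## V. Numerical Examples

The numbers below are evaluations of the formulas, not simulations. Take $N=T$ and $\Delta=1$, so that $g(\ell)=1-1/\ell$. Let the SNRs lie in $[5/4,5]$, which is about $1$ to $7$ dB. Then $\kappa=4$.

| $K$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Worst bias $\beta_K$ | 36.9° | 43.7° | 53.1° | 63.1° | 70.3° |
| Bound $\gamma_KL/2$ | 39.7° | 45.9° | 56.2° | 66.2° | 73.4° |

For $K=3$ the root is $\nu\approx0.0485$, and $\beta_3$ exceeds $\Theta_3\approx42.9°$.

**Example 1 (Two sources seen as one).** Let $\theta_{1,2}=\pm\arcsin\frac35$ and $P/\sigma^2=\frac58\left(\begin{smallmatrix}5&3\\3&5\end{smallmatrix}\right)$. The sources have equal powers and correlation $0.6$, and both SNRs are above the separation threshold. The matrix $Dg(P/\sigma^2)$ has trace $0.8$ and determinant $0.16$, so $0.4$ is a double eigenvalue. Both ESPRIT estimates converge to $0$, although the true phases are about $74°$ apart.

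**Example 2 (An extremal matrix for $K=4$).** The matrix $R$ below has singular values $4,4,1,1$ and polar factor $W$:
$$R=\begin{pmatrix}2&2&1&-2\\0&2&2&1\\0&0&2&2\\0&0&0&2\end{pmatrix},\qquad W=\frac15\begin{pmatrix}4&2&1&-2\\-2&4&2&1\\1&-2&4&2\\2&1&-2&4\end{pmatrix}.$$
The eigenvalues of $W$ are $1$, $1$ and $(3\pm4i)/5=e^{\pm i\Theta_4}$. Because of the repeated values, this pair is a limit of scenes rather than a scene itself.

## VI. Conclusion

For widely-spaced sources, the worst-case bias of ESPRIT is determined by the number of sources and by the ratio of the extreme eigenvector overlaps. We computed it exactly below a quarter turn and bounded it from both sides elsewhere. With many sources, a bias of at most $\varepsilon$ in every scene requires a minimum SNR of about $c\log K/(\pi\varepsilon)$. No fixed SNR therefore replaces a correction such as G-ESPRIT [1].

The exact value between a quarter turn and a half turn remains open. So does the closely-spaced case, where the limit is no longer a unitary matrix times a positive definite one.

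## Appendix A. Proof of (7) and (8)

The determinant $\mathcal T$ is a multisoliton tau function, and (7) is the Hirota–Miwa equation for it [12], [13]. We include the standard argument by residue conditions.

Let $c_t=(2s_k/(t+s_k))_k$ and $y=\operatorname{adj}(I-\operatorname{diag}(f)C)f$. Conjugation by $\operatorname{diag}(t+s_j)$ turns $\operatorname{diag}(d_t)C$ into the matrix with entries $C_{jk}-(c_t)_k$. The matrix determinant lemma therefore gives
$$\mathcal T(fd_t)=\mathcal T(f)+c_t^{\mathsf T}y. \tag{12}$$
Note that $fd_0=-f$.

*Proof of (7).* By continuity, we may assume that $a,s_1,\dots,s_K$ are distinct and that $\mathcal T(f)$, $\mathcal T(-f)$ and $\mathcal T(fd_a)$ are nonzero. Call a rational function $F(t)$ *$f$-admissible* if its finite poles are simple and lie among the $-s_j$, and if
$$\operatorname{Res}_{-s_j}F=2s_jf_jF(s_j)\qquad\text{for all }j.$$
Here $f_j$ denotes the $j$th entry of $f$. For $F=F(\infty)+c_t^{\mathsf T}x$, these conditions read $(I-\operatorname{diag}(f)C)x=F(\infty)f$. By (12), the $f$-admissible functions that are bounded at infinity are exactly the multiples of $F_f(t)=\mathcal T(fd_t)/\mathcal T(f)$.

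Direct substitution shows that $(t-a)F_{fd_a}(t)$ and $tF_{-f}(t)$ are both $f$-admissible. Their difference is bounded at infinity, so it is a multiple of $F_f$. Evaluating at $t=0$ identifies the multiple:
$$(t-a)F_{fd_a}(t)-tF_{-f}(t)=-a\,\frac{F_{fd_a}(0)}{F_f(0)}\,F_f(t).$$
Clearing denominators and replacing $f$ by $-f$ gives (7). ∎

*Proof of (8).* Let $\mathcal T(f)=0\ne\mathcal T(-f)$. Then $y$ lies in the kernel, and (12) is the first formula in (8). At $t=0$ it gives $2\sum y_k=\mathcal T(-f)\ne0$. So the adjugate is nonzero and the kernel is one-dimensional.

Letting $a\to\infty$ in (7) gives
$$t\,\mathcal T(fd_t)\,\mathcal T(-f)=2\Big(\sum_ks_ky_k\Big)\mathcal T(-fd_t),$$
which is the second formula. If $\rho=0$, then $\mathcal T(fd_t)=0$ for all $t>0$. Letting $t\to0$ contradicts $\mathcal T(-f)\ne0$. ∎

## Appendix B. Proof of Lemma 1

Let $\Pi$ be the orthogonal projector onto the range of $A$, and put $Y=(I-\Pi)\hat U$. The law of the data is invariant under unitary maps that fix this range pointwise. For each $N$, we may therefore rotate $Y$ by an independent Haar unitary of the orthogonal complement. Let $J$ be deterministic with $\|J\|\le1$. By concentration of measure on the sphere and polarization,
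$$\Big\|\hat U^{\mathsf H}J\hat U-\hat U^{\mathsf H}\Pi J\Pi\hat U-\frac{\operatorname{tr}J}{N}\,Y^{\mathsf H}Y\Big\|$$
exceeds any fixed positive number with exponentially small probability. By the Borel–Cantelli lemma, it tends to zero almost surely.

Summing geometric series gives
$$A^{\mathsf H}A\to I,\qquad A^{\mathsf H}J_1^{\mathsf H}J_1A\to\tau I,\qquad A^{\mathsf H}J_1^{\mathsf H}J_2A\to\tau D.$$
Also $\operatorname{tr}J_1^{\mathsf H}J_1=n$ and $\operatorname{tr}J_1^{\mathsf H}J_2=0$. With $\Gamma=A^{\mathsf H}\hat U$, we have $Y^{\mathsf H}Y=I-\Gamma^{\mathsf H}\Gamma+o(1)$, and therefore
$$\hat U^{\mathsf H}J_1^{\mathsf H}J_1\hat U=\tau I+o(1),\qquad \hat U^{\mathsf H}J_1^{\mathsf H}J_2\hat U=\tau\,\Gamma^{\mathsf H}D\Gamma+o(1).$$
So $\hat\Phi=\Gamma^{\mathsf H}D\Gamma+o(1)$. The bounded matrix $\Gamma^{\mathsf H}D\Gamma$ has the same characteristic polynomial as $D\Gamma\Gamma^{\mathsf H}$. By Theorem 1,
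$$\Gamma\Gamma^{\mathsf H}=\sum_kg(\ell_k)\,A^{\mathsf H}u_ku_k^{\mathsf H}A+o(1)\to g(P/\sigma^2).$$
The lemma follows from the continuity of the roots of a polynomial. ∎
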